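# How Long Learning Takes in MDPs with Unawareness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Markov decision process with unawareness (MDPU), a decision maker (DM) must discover some of her actions before she can use them. Halpern, Rong, and Saxena determined when near-optimal play can be learned in an MDPU, and when it can be learned in polynomial time. We determine how much time it takes. We prove an explicit lower bound on the cost of discovery, and give an algorithm whose learning time is a discovery cost plus a term that does not depend on the discovery probabilities. For all sufficiently small $\epsilon$, however these probabilities vary over time, the two discovery costs agree up to absolute constant factors in the time and in the failure probability. The algorithm must be told either the discovery probabilities or the optimal reward. A DM who is told neither can still learn, but in general she pays an extra factor of $1/\epsilon$.

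## 1 INTRODUCTION

Most algorithms for learning in a Markov decision process (MDP) are handed a list of the available actions. A robot on unfamiliar ground has no such list. It has to search for useful movements, and when a search fails, it cannot tell whether it was unlucky or there was nothing to find. Halpern, Rong, and Saxena [13] (HRS from now on) model this with *MDPs with unawareness* (MDPUs). The DM has an *explore* action, which reveals one of $j$ hidden actions on the $t$th try with probability $D(j,t)$.

HRS show that, when $D(1,t)<1$ for all $t$, near-optimal play can be learned exactly if $\Psi(n)=\sum_{t\le n}D(1,t)$ is unbounded. Their quantitative bounds are far apart. With $N$ states and failure probability $\delta$, their upper bound is a polynomial in $K_0=\min\{n:\Psi(n)\ge\ln(4N/\delta)\}$ and the other parameters. Their lower bound has the form $\Psi^{-1}(c\ln(1/\delta))$, and does not grow with the number of states, the number of actions, or the accuracy.

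We identify the quantity that governs the learning time. Suppose that each state hides at most $k$ actions. Let $K(\eta)$ be the number of tries needed to find one action with probability $1-\eta$. Let $\sigma(\delta)$ be the number needed to find $Nk$ actions in succession with probability $1-\delta$. Let $H$ be a span parameter, which can be taken to be the mixing time used by HRS. The quantity is
$$\Lambda(\delta)=\sigma(\delta)+N\,K\!\left(\frac{\delta}{kL}\right),\qquad L=\min\{N,H/\epsilon\}.$$
The first term pays for finding the actions that exist, and the second for looking for actions that do not. For a given sequence $D(1,\cdot)$, and ignoring constant factors in $\delta$, we prove the following.

- Every algorithm needs time $\Omega(\Lambda/\epsilon)$ in the worst case.
- If $\epsilon\le H/N$, time $O(\Lambda/\epsilon)$ suffices, plus a polynomial term that does not involve $D$. The DM needs to know only one of $D$ and the optimal reward.
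- The restriction on $\epsilon$ can be dropped if $D(1,t)$ is nondecreasing, or is at least $\alpha/(t+\alpha)$ for a fixed $\alpha>1$. Here we lose a factor of $\ln(1/\epsilon)$ if the optimal reward is unknown.
- If neither $D$ nor the optimal reward is known, learning is still possible, but an extra factor of $1/\epsilon$ cannot in general be avoided.

For example, if $D(1,t)=\alpha/(t+\alpha)$ with $\alpha>1$, then $\Lambda$ has order $Nk+N(kL/\delta)^{1/\alpha}$.

The appearance of $L$ deserves comment. A union bound suggests exploring each state until the chance of a miss is $\delta/(kN)$. But an action that is unusually hard to find casts suspicion only on the states from which a good policy would soon need it. Our algorithm charges a price for exploring that is logarithmic in the number of recent failures. This confines long searches to those states, although the DM does not know which states they are.

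To our knowledge, the bounds of HRS have not been improved before. Rong, Halpern, and Saxena [19] apply them to continuous control, and Innes and Lascarides [14] study factored problems in which an expert helps the DM. Kalvit and Zeevi [16] obtain a similar divergence condition for bandits with a deteriorating supply of arms, and Xu et al. [20] let the DM create actions at a cost. For ordinary average-reward MDPs, the optimal regret is known up to logarithmic factors [5, 15, 21]. Our additive term has the order that the bound of Zamir, Zurek, and Chen [21] gives when nothing is hidden, so we claim no improvement in that case.

Sections 2 and 3 give the background and the model. Section 4 contains the lower bounds, Section 5 the algorithm and the upper bounds, and Section 6 the questions that remain.

## 2 PRELIMINARIES

**MDPs:** An MDP has a finite state set $S$, a finite action set $A$, a nonempty set $g(s)\subseteq A$ of actions at each state, transition probabilities $P(s,s',a)$, and rewards $R(s,s',a)$. We assume throughout that rewards lie in $[0,1]$. We write $r(s,a)$ for the expected reward, and $P_{s,a}f$ for the expectation of $f$ at the next state.

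**The mixing time and the span:** Following [6, 17], HRS compare the DM with $\mathrm{Opt}(M,\epsilon,T)$. This is the best long-run average reward, from the worst initial state, among policies whose expected $t$-step average is at least their long-run value minus $\epsilon$, from every state and for all $t\ge T$.

We use a benchmark of the span-constrained kind [12]. For $H\ge1$, let $\rho_H$ be the largest $\rho$ for which there are $h:S\to[0,H]$ and actions $\pi(s)\in g(s)$ with
$$r(s,\pi(s))+P_{s,\pi(s)}h\ \ge\ \rho+h(s)\quad\text{for all } s.\tag{1}$$
Summing (1) along a trajectory shows that $\pi$ has expected $t$-step average at least $\rho-H/t$. In a weakly communicating MDP whose optimal bias has span at most $H$, $\rho_H$ is the optimal average reward. We make no communication assumption.

**Lemma 2.1:** *$\rho_T\ge\mathrm{Opt}(M,\epsilon,T)-\epsilon$.*

**Proof:** Let $\rho=\max\{0,\mathrm{Opt}(M,\epsilon,T)-\epsilon\}$, and let $v_i(s)$ be the best expected total reward in $i$ steps from $s$. Put $h=\max_{0\le i<T}(v_i-i\rho)$, which has values in $[0,T]$. Since $v_T-T\rho\ge0=v_0$, each $s$ has some $i\in\{1,\dots,T\}$ with $v_i(s)-i\rho\ge h(s)$. The first action $a$ of an optimal $i$-step policy satisfies
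$$r(s,a)+P_{s,a}h\ge v_i(s)-(i-1)\rho\ge\rho+h(s).\qquad\blacksquare$$

So coming within $\epsilon$ of $\rho_T$ gives the reward $\mathrm{Opt}(M,\epsilon,T)-2\epsilon$ promised by URMAX, the algorithm of HRS.

**Concentration:** We use three standard facts, each valid for all $x>0$.

- (C1) [2, Theorem 1] Take $n$ i.i.d. samples in an interval of length $b$, with empirical variance $\hat v$ (normalized by $n$). With probability at least $1-3e^{-x}$, the sample mean is within $\sqrt{2\hat vx/n}+3bx/n$ of the mean.
- (C2) (Bernstein) With probability at least $1-2e^{-x}$, the frequency in $n$ independent trials of an event of probability $p$ is within $\sqrt{2px/n}+x/n$ of $p$.
- (C3) [11] Let $Y_i$ be martingale differences with $|Y_i|\le1/\eta$ and conditional variances $v_i$. With probability at least $1-e^{-x}$, we have $\sum_{i\le t}Y_i\le\eta\sum_{i\le t}v_i+x/\eta$ for all $t$.

## 3 MDPS WITH UNAWARENESS

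An MDPU adds an explore action $a_0$ to an MDP. On first reaching $s$, the DM becomes aware of a set $g_0(s)\subseteq g(s)$, and the other actions at $s$ are *hidden*. Playing $a_0$ takes one step, leaves the state unchanged, and has a nonnegative reward.

Suppose that $j\ge1$ actions are still hidden at $s$, and that $a_0$ has failed $t-1$ times there since the last discovery at $s$ (or since the start). Then $a_0$ reveals an action with probability $D(j,t)$. As in [13], $D(j,t)\ge D(1,t)$. HRS do not specify which action is revealed. We take the order to be part of the MDPU and unknown to the DM.

Throughout, $N$ bounds $|S|$, and $k\ge1$ bounds the number of hidden actions at each state. A pair $(s,a)$ is *given* if the DM is told its transitions and rewards. Let $J\ge1$ bound the number of other pairs; we can always take $J=N|A|$. HRS call the DM *quite knowledgeable* if she knows $S$, $|A|$, and the maximum reward, and all pairs that are not hidden are given. For such a DM we can take $J=Nk$.

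The *wait* of a hidden action is the number of plays of $a_0$ at its state from the previous discovery there until its own. We may draw all waits in advance. They are independent, and each exceeds $t$ with probability at most
$$q(t)=\prod_{i=1}^t(1-D(1,i)).$$
Let $\tau_1,\tau_2,\dots$ be i.i.d. with $\Pr(\tau_i>t)=q(t)$. For $\eta,\delta\in(0,1)$, define
$$K(\eta)=\min\{t:q(t)\le\eta\},\qquad\sigma(\delta)=\min\{t:\Pr(\tau_1+\dots+\tau_{Nk}>t)\le\delta\},$$
where $\min\emptyset=\infty$. With $L=\min\{N,H/\epsilon\}$, put
$$K_-=K\!\left(\frac{\delta}{kL}\right),\qquad K_+=K\!\left(\frac{\delta}{kN}\right),\qquad\bar K=\sum_{0\le t<K_+}\min\left\{1,\frac{kL\,q(t)}{\delta}\right\}.$$
The first $K_-$ terms of this sum equal 1, and all are at least $1/N$. Hence $K_-\le\bar K\le K_+\le N\bar K$. Our bounds are stated in terms of
$$\Lambda(\delta)=\sigma(\delta)+NK_-,\qquad\bar\Lambda(\delta)=\sigma(\delta)+N\bar K,\qquad\Lambda^+(\delta)=\sigma(\delta)+NK_+.$$
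We have $\Lambda\le\bar\Lambda\le\Lambda^+$, and *the three are equal if $\epsilon\le H/N$*.

**Definition 3.1:** Let $\mathcal R_t$ be the total reward of the first $t$ steps, including exploration steps. An algorithm has *learning time* $t_0\in\mathbb N$ on an MDPU if, from each initial state, with probability at least $1-\delta$,
$$\mathcal R_t\ge(\rho_H-\epsilon)t\quad\text{for all } t\ge t_0.$$

This definition concerns the reward actually received, whereas HRS phrase theirs in terms of expected reward. Ours implies that the expected average reward is at least $\rho_H-\epsilon-\delta$ from time $t_0$ on.

## 4 IMPOSSIBILITY RESULTS AND LOWER BOUNDS

In this section $D(1,\cdot)$ is arbitrary, $D(j,t)=D(1,t)$ for all $j\ge1$, and $a_0$ has reward 0. We start with an MDPU in which everything must be found.

**Example 4.1:** Arrange $N$ states in a cycle. Each has one known action and $k$ hidden ones. The last action to be revealed moves to the next state with reward 1, and the others stay put with reward 0. Thus $\rho_H=1$.

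Let $\epsilon\le1/3$, and let $t$ be an integer with $2N\le t<\sigma(\delta)/\epsilon$. If $\mathcal R_t\ge(1-\epsilon)t\ge N$, the DM has gone around the cycle. So the $Nk$ waits sum to at most $\epsilon t<\sigma(\delta)$, which has probability less than $1-\delta$. Since $\sigma(\delta)\ge N$, it follows that every algorithm has learning time at least $\sigma(\delta)/\epsilon$. $\blacksquare$

In this example the DM always knows where to look. To get the second term of $\Lambda$, we make the states that matter look like the states that do not.

A *search family* consists of MDPUs $M(W,j)$ with the same states and the same known actions. There are $b$ *candidate* states, each with one known action, and no other state hides anything. Here $W$ is a set of candidates, and $j$ assigns a number $j_v\in\{0,\dots,k-1\}$ to each candidate $v$. A candidate in $W$ hides $a_1,\dots,a_k$, in this order. A candidate $v\notin W$ hides $a_1,\dots,a_{j_v}$. The actions $a_1,\dots,a_{k-1}$ behave like the known action. The action $a_k$ is the *key*, and its effect does not depend on $W$ or $j$.

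The next proof compares each instance with many neighbors, in the spirit of the relational adversary method [1].

**Lemma 4.2:** *Let $1\le\ell\le b/2$ and $\delta<1/32$. Let $\kappa\le K(32\delta/(k\ell))$ be a positive integer, and let $m=\kappa b/8$. Fix an algorithm and its input, an initial state, a time $t$, and a number $\rho$. Say that a run* succeeds *if $\mathcal R_t\ge(\rho-\epsilon)t$, and that it* misses *$u$ if none of its first $\lfloor m\rfloor$ plays of $a_0$ reveals the key at $u$. Suppose that*
$$\Pr(\text{the run on } M(W,j)\text{ succeeds and misses } u)\le1/2$$
*for all $W$ of size $\ell$, all $u\in W$, all $j$, and all values of the waits. Then on some $M(W,j)$ with $|W|=\ell$, the run fails with probability greater than $\delta$.*

**Proof:** Choose $W$ of size $\ell$, $u\in W$, and $j$ uniformly at random. Independently draw waits $\tau_{v,i}$ for all candidates $v$ and all $i\le k$. Let $E$ be the event that the run on $M(W,j)$ fails, and let $I$ be the event $\tau_{u,j_u+1}\ge\kappa$.

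Run the algorithm also on $M(W\setminus\{u\},j)$, with the same input and the same randomness. (If necessary, extend the algorithm arbitrarily to all histories.) This second run never uses $\tau_{v,j_v+1}$ for $v\notin W\setminus\{u\}$. So, conditional on $I$, on $W\setminus\{u\}$, on $j$, and on the second run, $u$ is uniform among $b-\ell+1\ge b/2$ candidates.

The two runs agree until $a_{j_u+1}$ is revealed at $u$. On $I$, this takes at least $\kappa$ plays of $a_0$ at $u$. At most $b/8$ candidates receive $\kappa$ of the first $\lfloor m\rfloor$ plays of $a_0$ in the second run. So, given $I$, the first run misses $u$ with probability at least $3/4$. The hypothesis now gives $\Pr(E\mid I)\ge1/4$.

Let $Y$ count the pairs $(v,i)$ with $v\in W$ and $\tau_{v,i}\ge\kappa$. It is binomial with mean $\mu=k\ell\,q(\kappa-1)>32\delta$. The first run does not depend on $(u,j_u)$, so $\mathbb E[Y1_E]=\mu\Pr(E\mid I)\ge\mu/4$. By Cauchy–Schwarz,
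$$\Pr(E)\ge\frac{\mu^2/16}{\mathbb E[Y^2]}\ge\frac{\mu}{16(1+\mu)}>\delta.\qquad\blacksquare$$

**Theorem 4.3:** *There are absolute constants $c,C,\epsilon_0,\delta_0>0$ such that the following holds for all $D(1,\cdot)$, $N\ge4$, $k\ge1$, $H\ge1$, $\epsilon\le\epsilon_0$, and $\delta\le\delta_0$. No algorithm has learning time less than*
$$c\,\Lambda(C\delta)/\epsilon$$
*on all MDPUs with $N$ states and at most $k$ hidden actions per state, even if the DM is quite knowledgeable and knows $D$ and $\rho_H$. If $\epsilon\le1/(3N)$, this holds already for MDPUs with $|A|=k+1$.*

**Proof:** By Example 4.1, it suffices to prove a bound of $\Omega(N\kappa/\epsilon)$ for every positive integer $\kappa\le K(3200\delta/(kL))$. We apply Lemma 4.2 with some $\ell\ge L/100$. In each of the two families below, the DM's input is the same for all instances with $|W|=\ell$.

*Case 1: $\epsilon\le1/(3N)$.* All $N$ states are candidates, and $\ell=\lfloor N/2\rfloor$. Every action other than $a_0$ leads to a uniformly random state. Keys pay 1 and the other actions pay 0. Taking $h=1_W$ shows that $\rho_H=\rho:=\ell/N\in[1/3,1/2]$.

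Let $t=\lfloor m/(9\epsilon)\rfloor$, and suppose first that $t\ge\epsilon^{-2}$. Let $\xi_i$ be the state at which the $i$th action other than $a_0$ is played. The states $\xi_2,\xi_3,\dots$ are i.i.d. and can be drawn in advance. A run that misses $u$ has, by time $t$, either explored more than $m$ times or not found the key at $u$. So $\mathcal R_t$ is at most the larger of
$$|\{i\le t-m:\xi_i\in W\}|\quad\text{and}\quad|\{i\le t:\xi_i\in W\setminus\{u\}\}|.$$
Each count has mean at most $1+(\rho-3\epsilon)t\le(\rho-2\epsilon)t$ and variance at most $t/4$. By Chebyshev's inequality, each reaches $(\rho-\epsilon)t$ with probability at most $1/4$. Lemma 4.2 shows that the learning time exceeds $t$.

If $t<\epsilon^{-2}$, consider the time $t'=\lceil\epsilon^{-2}\rceil$. The reward $\mathcal R_{t'}$ is stochastically at most $1+\mathrm{Bin}(t',\rho)$, and $\epsilon t'+1$ is at most three standard deviations of this binomial. By the Berry–Esseen theorem, for small $\epsilon_0$, the probability that $\mathcal R_{t'}<(\rho-\epsilon)t'$ exceeds an absolute constant $\delta_0$. Again the learning time exceeds $t$.

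*Case 2: general $\epsilon\le1/256$.* There are $b=N-2$ candidates, a *hub*, and a *penalty state*. Let $\ell=\lfloor\min\{b/2,H/(50\epsilon)\}\rfloor$. The actions are as follows.

- For each set of $\ell$ candidates, the hub has a known action that pays 1 and moves to a uniformly random member of the set.
- A key pays 1 and returns to the hub.
- The known action at a candidate or at the penalty state pays 0. It leads to the hub with probability $1/H$, and to the penalty state otherwise.

Taking $h=H$ on $W$ and at the hub, and $h=0$ elsewhere, shows that $\rho_H=1$.

Start at the hub, and let $t=\lfloor m/\epsilon\rfloor\ge64\ell$. Each move from the hub begins a *round*. For each round, draw an independent geometric variable of mean $H$, giving the number of moves needed to return without a key. Call the round *costly* if it lands outside $W\setminus\{u\}$ and this variable is at least $H/2$. Count rounds that never begin as costly. Given the past, each round is costly with probability at least $1/(2\ell)$. So the number of costly rounds among the first $\lceil t/4\rceil$ dominates a binomial with mean at least $t/(8\ell)$.

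A successful run has at most $\epsilon t\le m$ unrewarded steps up to time $t$. If it also misses $u$, it does not find the key at $u$ by time $t$. At least half of its rewarded steps are moves from the hub, so it finishes at least $\lceil t/4\rceil$ rounds. At most $2\epsilon t/H\le t/(25\ell)$ of these are costly. This is less than half the binomial mean, so by Chebyshev's inequality it has probability at most $32\ell/t\le1/2$. Lemma 4.2 shows that the learning time exceeds $t$. $\blacksquare$

A DM who knows neither $D$ nor $\rho_H$ has a further problem. She can afford to explore only at rate $O(\epsilon)$, and must then make up for the time lost.

**Proposition 4.4:** *Let $\epsilon\le1/4$ and $\delta<1/2$. Let $M_0$ have one state, one known action with reward $1/2$, and nothing hidden. Let $M_1$ have in addition one hidden action with reward 1. Suppose that an algorithm receives the same input on both, whatever $D$ is, and has learning time $t_0$ on $M_0$. For every $D$ with $4\epsilon t_0\le K(2\delta)<\infty$, its learning time on $M_1$ is at least $K(2\delta)/(8\epsilon^2)$.*

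**Proof:** Let $\kappa=K(2\delta)$ and $t_1=\lceil\kappa/(2\epsilon)\rceil-1$, so that $t_1\ge\kappa/(4\epsilon)\ge t_0$. On $M_0$, with probability at least $1-\delta$, the algorithm explores at most $2\epsilon t_1<\kappa$ times by time $t_1$. The wait in $M_1$ is independent of this run, and is at least $\kappa$ with probability greater than $2\delta$. So with probability greater than $\delta$, the algorithm has found nothing on $M_1$ by time $t_1$. In that event $\mathcal R_t<(1-\epsilon)t$ for all $1\le t<t_1/(2\epsilon)$. $\blacksquare$

## 5 LEARNING TO PLAY NEAR-OPTIMALLY

We first give a procedure that tries to earn a target $\theta\in[0,1]$ per step, and then show how to choose the target. Assume that $\epsilon\le1/2$ and $K_+<\infty$. For now the DM knows $N$, $J$, and $H$.

The procedure keeps an optimistic estimate $V(s)\in[0,B]$ of the cost of being in $s$, where $B\ge1$ is a ceiling. The cost of an *ordinary move*, that is, of an action $a\ne a_0$, is
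$$\Phi(s,a,V)=\theta-r(s,a)+P_{s,a}V.$$
We estimate it by $\hat\Phi$. For a given pair, $\hat\Phi=\Phi$. For any other pair not yet played in the current run, $\hat\Phi=-1$. After $n\ge1$ plays, with empirical distribution $\hat P$ and $f=V-R(s,\cdot,a)$, we put
$$\hat\Phi(s,a,V)=\theta+\hat Pf-\lambda\widehat{\mathrm{Var}}f-\frac{\iota_n}{\lambda n},\qquad\lambda=\frac{\epsilon}{400B},\qquad\iota_n=\ln\frac{20JNn^2}{\delta'}.$$

The *depth* $x(s,a)$ of a hidden action is the longest wait at $s$ up to and including its own. Actions in $g_0(s)$ have depth 1. Let $y(s)$ be one plus the number of failures of $a_0$ at $s$ since the last discovery there. The DM knows $y(s)$ and the depth of each action she has found, and *every action still hidden at $s$ has depth at least $y(s)$*. Discovered actions, their depths, and the counters $y(s)$ are kept from one run to the next.

> **SEEK**$(\theta,B,\delta')$:
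>
> Set $V:=0$ and discard all earlier transition samples
>
> **Repeat**, with $s$ the current state:
>
> 1. For each available $a\ne a_0$, set $Q(s,a):=\max\{H\ln x(s,a),\ \hat\Phi(s,a,V)\}$
> 2. Set $v:=\min\{B,\ H\ln y(s),\ \min_aQ(s,a)\}$
> 3. **if** $v=B$ **then** halt
> 4. **else if** $v=H\ln y(s)$ **then** play $a_0$
> 5. **else** set $V(s):=\max\{V(s),v\}$ and play an $a$ with $Q(s,a)=v$

SEEK does not use $D$. It goes on charging $H\ln x(s,a)$ for an action even after the action has been found. This lets us compare $V$ with a single function that does not depend on the trajectory. Namely, let $V^*$ be the least fixed point in $[0,B]^S$ of the monotone map
$$(\mathcal TV)(s)=\min\Big\{B,\ \min_{a\in g(s)}\max\{H\ln x(s,a),\ \Phi(s,a,V)\}\Big\},$$
in which the minimum includes the hidden actions.

The one-step update comes from real-time dynamic programming [4], analyzed with exploration bonuses in [8]. The proof of the next lemma adapts the variance arguments of [3, 7, 22], and the use of a monotone variance bonus is due to [22]. The depth prices and Lemma 5.2 are the new ingredients.

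**Lemma 5.1:** *Let $Z=JB(N+1/\epsilon)$ and $\Gamma_0(B,\delta')=C_1Z\ln^2(Z/\delta')$, for a suitable absolute constant $C_1$. Condition on the waits and on the history before a run of SEEK. With probability at least $1-\delta'$,*

*(a) $v\le V^*(s)$ in every iteration, and*

*(b) for all $t$, the first $t$ ordinary moves of the run, if it makes that many, earn at least $(\theta-\epsilon)t-\Gamma_0(B,\delta')$.*

**Proof:** Under the conditioning, $f^*=V^*-R(s,\cdot,a)$ is a fixed function. For each pair that is not given and each $n\ge1$, apply (C1) to $f^*$ and (C2) to each next state, with $x=\iota_n$. The total failure probability is at most $\sum_n5JNe^{-\iota_n}<\delta'/2$. We will also apply (C3) three times with $x=\iota_1$, which adds less than $\delta'/2$. Assume that all these bounds hold.

By the AM–GM inequality and $\lambda\le1/(12B)$, (C1) gives
$$|(\hat P-P)f^*|\le\lambda\widehat{\mathrm{Var}}f^*+\frac{\iota_n}{\lambda n}.\tag{2}$$
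From (C2) we get $\hat P(s')\le2P(s')+2\iota_n/n$. Centering at the true mean, and using Cauchy–Schwarz for the second bound, we obtain for all $f:S\to[-1,B]$ and $\Delta:S\to[0,B]$
$$\widehat{\mathrm{Var}}f\le2\,\mathrm{Var}f+\frac{8NB^2\iota_n}{n},\qquad|(\hat P-P)\Delta|\le\frac{\mathrm{Var}\,\Delta}{32B}+\frac{17NB\iota_n}{n}.\tag{3}$$

*Part (a).* The derivative of $\hat Pf-\lambda\widehat{\mathrm{Var}}f$ in $f(s')$ is $\hat P(s')\big(1-2\lambda(f(s')-\hat Pf)\big)\ge0$. So $\hat\Phi$ is monotone in $V$. If $V\le V^*$, then by (2),
$$\hat\Phi(s,a,V)\le\hat\Phi(s,a,V^*)\le\Phi(s,a,V^*).$$
Assume inductively that $V\le V^*$. If $V^*(s)=B$, then $v\le V^*(s)$. Otherwise let $a$ attain the minimum in $(\mathcal TV^*)(s)$. If $a$ is available, then $v\le Q(s,a)\le V^*(s)$. If it is hidden, then $v\le H\ln y(s)\le H\ln x(s,a)\le V^*(s)$. This proves (a) and preserves $V\le V^*$.

*Part (b).* Let the $i$th ordinary move be $a_i$, from $s_i$ to $s_{i+1}$. Write $r_i$, $P_i$, and $\mathrm{Var}_i$ for its mean reward, transition law, and variance. Let $V_i$ and $V_{i+1}$ be $V$ before and after its update; both are determined before $s_{i+1}$ is drawn. Put
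$$\Delta_i=V^*-V_i,\qquad f_i=V_i-R(s_i,\cdot,a_i),\qquad e_i=\big[(\Phi-\hat\Phi)(s_i,a_i,V_i)\big]^+.$$
All sums below are over $i\le t$, and $\mathcal E=\sum e_i$.

We have $\hat\Phi(s_i,a_i,V_i)\le Q(s_i,a_i)\le V_{i+1}(s_i)$. The fixed-point equation gives $V^*(s_i)\le Q(s_i,a_i)+e_i+P_i\Delta_i$. Hence
$$\theta-r_i+P_iV_i\le V_{i+1}(s_i)+e_i,\qquad\Delta_{i+1}(s_i)\le P_i\Delta_i+e_i.\tag{4}$$

We next bound the variances. If functions $u_i:S\to[0,b]$ are monotone in $i$, then
$$\Big|\sum\big(u_i(s_{i+1})-u_{i+1}(s_i)\big)\Big|\le b+\sum_{i<t}|u_i(s_{i+1})-u_{i+2}(s_{i+1})|\le3Nb.\tag{5}$$
Take $u_i=\Delta_i$ and $\zeta_i=e_i$, or $u_i=B-V_i$ and $\zeta_i=e_i+1$. In both cases (4) gives $u_{i+1}(s_i)\le P_iu_i+\zeta_i$, so
$$\mathrm{Var}_i\,u_i\le\big[P_iu_i^2-u_i(s_{i+1})^2\big]+\big[u_i(s_{i+1})^2-u_{i+1}(s_i)^2\big]+2B\zeta_i.$$
Sum the first bracket by (C3) with $\eta=1/(8B^2)$, using $\mathrm{Var}_i(u_i^2)\le4B^2\,\mathrm{Var}_i\,u_i$. Sum the second by (5). Rearranging gives $\sum\mathrm{Var}_i\,u_i\le4B\sum\zeta_i+22NB^2\iota_1$. Since $\mathrm{Var}_if_i\le2\,\mathrm{Var}_iV_i+1$, we get
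$$\sum\mathrm{Var}_i\Delta_i\le4B\mathcal E+22NB^2\iota_1,\qquad\sum\mathrm{Var}_if_i\le9B(\mathcal E+t)+44NB^2\iota_1.\tag{6}$$

Now we bound $\mathcal E$. Given pairs contribute nothing, and first plays of the other pairs contribute at most $J(B+2)$. For a pair with $n\ge1$ earlier plays, write $f_i=f^*-\Delta_i$. Then (2), (3), and $\mathrm{Var}_if^*\le2\,\mathrm{Var}_if_i+2\,\mathrm{Var}_i\Delta_i$ give
$$e_i\le6\lambda\,\mathrm{Var}_if_i+\frac{\mathrm{Var}_i\Delta_i}{16B}+\Big(\frac2\lambda+18NB\Big)\frac{\iota_n}{n}.$$
The factors $\iota_n/n$ sum to at most $J\iota_t^2$. So (6) yields
$$\mathcal E\le54\lambda B(\mathcal E+t)+\mathcal E/4+O(Z\iota_t^2),$$
and therefore $\mathcal E\le\epsilon t/4+O(Z\iota_t^2)$.

Finally, $\theta-R(s_i,s_{i+1},a_i)$ equals
$$\big[\theta-r_i+P_iV_i-V_{i+1}(s_i)\big]+\big[f_i(s_{i+1})-P_if_i\big]+\big[V_{i+1}(s_i)-V_i(s_{i+1})\big].$$
Sum the three brackets using (4), (C3) with $\eta=\lambda$, and (5), respectively. The total is at most
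$$\mathcal E+\lambda\sum\mathrm{Var}_if_i+\iota_1/\lambda+3NB\ \le\ \epsilon t/2+O(Z\iota_t^2).$$
We have $\iota_t\le\ln(20Z^5/\delta')+2[\ln(t/Z^2)]^+$. So the last term is at most $t/(2Z)+\Gamma_0$ if $C_1$ is large enough. Since $Z\ge1/\epsilon$, (b) follows. $\blacksquare$

It remains to count the plays of $a_0$. Call a run *modest* if $\theta\le\rho_H-\epsilon$ and the conclusions of Lemma 5.1 hold for it.

**Lemma 5.2:** *With probability at least $1-3\delta$ over the waits, the following hold.*

*(a) Every wait is at most $K_+$, and the waits sum to at most $\sigma(\delta)$.*

*(b) No modest run with $B>H\ln(eK_+)$ halts.*

*(c) All modest runs together play $a_0$ at most $6\bar\Lambda(\delta)$ times.*

*Moreover, (a) alone implies (b), and implies (c) with the bound $3\Lambda^+(\delta)$.*

**Proof:** By the definitions of $K_+$ and $\sigma$, (a) fails with probability at most $2\delta$. Assume that it holds.

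Let $\pi$ and $h$ satisfy (1) with $\rho=\rho_H$. Put $X(s)=x(s,\pi(s))$ and $\gamma=e^{-\epsilon/H}$. Let $\xi_0,\xi_1,\dots$ be the Markov chain of $\pi$. With the waits held fixed, define
$$F(s)=\mathbb E\Big[\sup_{t\ge0}\gamma^tX(\xi_t)\ \Big|\ \xi_0=s\Big].$$
Then $X(s)\le F(s)\le K_+$ and $\gamma P_{s,\pi(s)}F\le F(s)$.

Let $U=H\ln F+H-h$, so that $U\ge H\ln X$. By Jensen's inequality and (1), for $\theta\le\rho_H-\epsilon$,
$$\Phi(s,\pi(s),U)\le\theta+H\ln\big(F(s)/\gamma\big)+H-\rho_H-h(s)\le U(s).$$
Hence $\mathcal T\min\{U,B\}\le\min\{U,B\}$. As $V^*$ is the least fixed point,
$$V^*(s)\le U(s)\le H\ln(eF(s)).$$
With Lemma 5.1(a), this proves (b). It also shows that a modest run explores at $s$ only if $y(s)\le eF(s)$.

At most $\sigma(\delta)$ plays of $a_0$ occur at states where something is still hidden. Once nothing is hidden at $s$, the counter $y(s)$ increases with each play of $a_0$ there and is never reset. So the modest runs explore at most $\sigma(\delta)+e\sum_sF(s)\le3\Lambda^+(\delta)$ times.

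For (c), we bound $\sum_sF(s)$ more carefully. Let $T_u$ be the time at which the chain first hits $u$, and put $w_u=\sum_s\mathbb E[\gamma^{T_u}\mid\xi_0=s]$. These weights do not depend on the waits. Different states have different finite hitting times, so
$$\sum_uw_u\le N\min\{N,1/(1-\gamma)\}\le2NL.$$
Also, $\sup_t\gamma^tX(\xi_t)\le K_-+\sum_u\gamma^{T_u}(X(u)-K_-)^+$. Writing $\tau_{u,i}$ for the waits at $u$, we see that (a) implies
$$\sum_sF(s)\le NK_-+\sum_{u,i}w_u\big(\min\{\tau_{u,i},K_+\}-K_-\big)^+.$$
The last sum has unconditional expectation at most
$$2NLk\sum_{K_-\le t<K_+}q(t)=2N\delta(\bar K-K_-).$$
By Markov's inequality, it exceeds $2N(\bar K-K_-)$ with probability at most $\delta$. Otherwise $\sum_sF(s)\le2N\bar K$, which gives (c). $\blacksquare$

If $\rho_H$ is unknown, the DM has to search for the target. A target that is too high may be met for a long time before it fails, so the search must be able to back up, as in noisy binary search [9]. Let $\Gamma\ge1$.

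> **SEARCH**$(\Gamma,B,\delta')$:
>
> Set $\bar\theta:=1$ and $\beta:=1$
>
> **While** $\bar\theta\ge0$:
>
> 1. Set $\theta:=\bar\theta-\beta$ and start SEEK$(\max\{\theta,0\},B,\delta')$
> 2. **if** the run halts, or its first $t$ steps earn less than $(\theta-\epsilon)t-\Gamma$ for some $t$, **then** *abort* it and set $\bar\theta:=\theta$, $\beta:=2\beta$
> 3. **if** $\beta>\epsilon$ and the run survives $\lceil4\Gamma/\beta\rceil$ steps, **then** *complete* it and set $\beta:=\beta/2$
>
> Play $a_0$ forever

We always have $\beta>\epsilon/2$. So at most $2/\epsilon$ aborts precede the start of any run, and completions outnumber aborts by at most $\log_2(2/\epsilon)$. Thus SEARCH starts at most $7/\epsilon$ runs.

**Lemma 5.3:** *Let $\theta^*\in[0,1]$. If no run with $\theta\le\theta^*$ is aborted, then for all $t$ the first $t$ steps of SEARCH earn at least $(\theta^*-2\epsilon)t-O(\Gamma\ln(1/\epsilon))$.*

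**Proof:** The gap $d=\bar\theta-\theta^*$ stays nonnegative. The first $t$ steps of any run earn at least $(\theta-\epsilon)t-2\Gamma$. So they fall short of $(\theta^*-2\epsilon)t$ by at most
$$(\beta-d-\epsilon)t+2\Gamma.$$
The quantity $d+\beta$ starts at no more than 2, is unchanged by an abort, and decreases at a completion. In particular $\beta\le2$, so the shortfall of any prefix of any run is at most $8\Gamma$.

An aborted run has $d>\beta$, so its shortfall is at most $2\Gamma$. A completed run with $d\ge2\beta$ has shortfall at most $-2\Gamma$. A completed run with $d<2\beta$ multiplies $d+\beta$ by at most $5/6$, so there are $m\le\log_{6/5}(4/\epsilon)$ such runs.

Since $\beta\le2$, aborts outnumber completions by at most one. Adding the shortfalls, including that of the run in progress, gives at most $10\Gamma(m+1)$. $\blacksquare$

We can now prove the upper bounds. Let $G=JH(N+1/\epsilon)$. The notation $\tilde O$ hides a fixed power of $\ln(G/\delta)$, and hides nothing that depends on $D$.

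**Theorem 5.4:** *Let $\epsilon\le1/2$ and $\delta\in(0,1)$. The following learning times are achievable.*

*(a) If the DM knows $N$, $J$, $H$, and $\rho_H$, but not $D$:*
$$O\big(\bar\Lambda(\delta/4)/\epsilon\big)+\tilde O(G/\epsilon).$$

*(b) If she knows $N$, $J$, $H$, $k$, and $D(1,\cdot)$, but not $\rho_H$:*
$$O\Big(\min\big\{\Lambda^+(\delta/4),\ \bar\Lambda(\delta/4)\ln(1/\epsilon)\big\}\big/\epsilon\Big)+\tilde O(G/\epsilon).$$

*(c) If she is told only $\epsilon$ and $\delta$, then for every $H$:*
$$O\big(\Lambda^+(\delta/4)\ln(1/\epsilon)/\epsilon^2\big)+\mathrm{poly}\big(N,J,H,1/\epsilon,\ln(1/\delta)\big).$$

**Proof:** It suffices to achieve accuracy $O(\epsilon)$ and failure probability $4\delta$, and then rescale. Dividing $\epsilon$ by a constant multiplies $\bar K$ by at most that constant. Since rewards are nonnegative, we may assume that $\theta^*=\rho_H-\epsilon\ge0$. We work on the event of Lemma 5.2. In each algorithm below, the values of $\delta'$ sum to at most $\delta$ over all runs.

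(a) Run SEEK$(\theta^*,2^iH,2^{-i}\delta)$ for $i=1,2,\dots$, moving to the next $i$ when the current run halts. All these runs are modest, and none with $2^i>\ln(eK_+)$ halts. Lemmas 5.1 and 5.2 give, for all $t$,
$$\mathcal R_t\ge(\rho_H-2\epsilon)t-6\bar\Lambda-\tilde O(G)\ln^3(eK_+).$$
For $z\ge1$ we have $z\ln^3(eK_+)=O(K_++z\ln^3(ez))$. Since $K_+\le N\bar K\le\bar\Lambda$, the two subtracted terms total $O(\bar\Lambda)+\tilde O(G)$. This is at most $\epsilon t$ from the stated time on.

(b) Run SEARCH with $B=H(2+\ln K_+)$, $\delta'=\delta\epsilon/7$, and $\Gamma=6\bar\Lambda+\Gamma_0(B,\delta')$. By Lemmas 5.1 and 5.2, no run with $\theta\le\theta^*$ is aborted. As in (a), $\Gamma=O(\bar\Lambda)+\tilde O(G)$. Lemma 5.3 gives, for all $t$,
$$\mathcal R_t\ge(\rho_H-3\epsilon)t-O\big(\bar\Lambda\ln(1/\epsilon)\big)-\tilde O(G).\tag{7}$$
This proves the bound involving $\bar\Lambda$.

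For the bound involving $\Lambda^+$, the DM explores each state, on first reaching it, until she has $K_+$ consecutive failures. By Lemma 5.2(a), this reveals every action there and takes at most $\Lambda^+$ steps in total. On the other steps she faces an MDPU with nothing hidden. She runs SEARCH on it, with parameters computed for $D\equiv1$ and $k=1$, for which $\bar\Lambda=2N$. By (7), $\mathcal R_t\ge(\rho_H-3\epsilon)t-\Lambda^+-\tilde O(G)$. She can compute both bounds, and uses the better method.

(c) Use epochs of lengths $n=1,2,4,\dots$. In the epoch of length $n$, restart SEARCH with $\lceil n^{1/4}\rceil$ in place of each of $N$, $J$, and $H$, and with
$$B=\lceil n^{1/4}\rceil(2+\ln n),\qquad\delta'=\frac{\delta\epsilon}{14n},\qquad\Gamma=\max\Big\{1,\frac{\epsilon n}{\ln(1/\epsilon)}\Big\}.$$
With these choices, $\Gamma_0$ is at most $n^{3/4}/\epsilon$ times logarithmic factors. So there is an
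$$n_0=O\big(\Lambda^+\ln(1/\epsilon)/\epsilon\big)+\mathrm{poly}\big(N,J,H,1/\epsilon,\ln(1/\delta)\big)$$
such that, for $n\ge n_0$, the three guesses are upper bounds, $n\ge K_+$, and $\Gamma\ge3\Lambda^++\Gamma_0$.

Increasing $H$ cannot decrease $\rho_H$. So Lemma 5.1 and the last sentence of Lemma 5.2 show that no run with $\theta\le\theta^*$ is aborted in these epochs. By Lemma 5.3, every prefix of such an epoch falls short of the rate $\rho_H-3\epsilon$ by $O(\epsilon n)$. The epochs begun by time $t$ have total length at most $2t$. Hence $\mathcal R_t\ge(\rho_H-O(\epsilon))t-2n_0$, and time $O(n_0/\epsilon)$ suffices. $\blacksquare$

We now compare these bounds with Theorem 4.3.

**Proposition 5.5:** *Suppose that $\alpha>1$ and $D(1,t)\ge\alpha/(t+\alpha)$ for all $t>K_-$. Then $\bar\Lambda(\delta)\le\frac{2\alpha}{\alpha-1}\Lambda(\delta)$. The hypothesis holds with $\alpha=2$ if $D(1,\cdot)$ is nondecreasing and $\delta\le e^{-2}$. For every $D$, we have $\Lambda^+(\delta)\le(N+1)\Lambda(\delta/2)$.*

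**Proof:** For $t\ge K_-$, the hypothesis gives $(\alpha-1)q(t)\le(t+\alpha)q(t)-(t+1+\alpha)q(t+1)$. Summing, and using $q(K_-)\le\delta/(kL)$, we get
$$\bar K\le K_-+\frac{K_-+\alpha}{\alpha-1}\le\frac{2\alpha}{\alpha-1}K_-.$$
If $D(1,\cdot)$ is nondecreasing, then $(1-D(1,K_-))^{K_-}\le q(K_-)\le e^{-2}$. So $D(1,t)\ge2/(K_-+2)$ for $t\ge K_-$.

Finally, if $t<K_+$, then at least one of $\tau_1,\dots,\tau_{Nk}$ exceeds $t$ with probability at least $1-e^{-\delta}>\delta/2$. Thus $K_+\le\sigma(\delta/2)$. $\blacksquare$

**Corollary 5.6:** *Let $N\ge4$, $J\ge Nk$, $\delta\le\delta_0$, and $\epsilon\le\min\{\epsilon_0,H/N\}$. Suppose that the DM knows $N$, $k$, $J$, $H$, and at least one of $D(1,\cdot)$ and $\rho_H$. For every sequence $D(1,\cdot)$, the best worst-case learning time $t^*$ satisfies*
$$\frac{c\,\Lambda(C\delta)}{\epsilon}\ \le\ t^*\ \le\ \frac{C'\,\Lambda(\delta/4)}{\epsilon}+\tilde O\!\left(\frac{JH}{\epsilon^2}+\frac{JHN}{\epsilon}\right),$$
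*with absolute constants $c,C,C'$. If the hypothesis of Proposition 5.5 holds at $\delta/4$, the condition $\epsilon\le H/N$ can be dropped. Then $C'$ depends on $\alpha$, and is multiplied by $\ln(1/\epsilon)$ if $\rho_H$ is unknown.*

An additive term is needed when transitions are unknown. Even with nothing hidden, the worst-case regret at large times $t$ is $\Omega(\sqrt{HN|A|t})$ over MDPs of diameter $H\ge20\log_{|A|}N$, for $N,|A|\ge10$ [15].

The following table gives the order of $\Lambda(\delta)$ in some natural cases, for small $\delta$ and fixed $\alpha$.

| Discovery probabilities | Order of $\Lambda(\delta)$ |
|---|---|
| $D(1,t)=p\le1/2$ | $N\big(k+\ln(L/\delta)\big)/p$ |
| $D(1,t)=\alpha/(t+\alpha)$, $\alpha>1$ | $Nk+N(kL/\delta)^{1/\alpha}$ |
| $D(1,t)=\alpha/(t+\alpha)$, $\alpha<1$, and $L=N$ | $N(Nk/\delta)^{1/\alpha}$ |
| $q(t)=1/\ln(t+e)$ | $\exp\big(\Theta(Nk/\delta)\big)$ |

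The first row follows from Chernoff bounds. The next two use $q(t)=\Theta(t^{-\alpha})$ and the estimate $\Pr(\tau_1+\dots+\tau_n>t)=O(nt^{-\alpha})$. For $\alpha<1$, this estimate is Markov's inequality after truncating at $t$. For $\alpha>1$, it holds for $t\ge2n\,\mathbb E\tau_1$ by the Fuk–Nagaev inequality [10, 18]. The last row follows from $K(2\delta/(Nk))\le\sigma(\delta)\le NkK_+$.

The last row also shows that $k$ belongs inside the logarithm that defines $K_0$. There, for fixed $N$ and $\delta$, $K_0$ is constant, while Example 4.1 takes time exponential in $k$. So, in the model and with the criterion of Section 3, no bound polynomial in $k$ and $K_0$ is possible. The choice of $K_0$ in [13] accounts for one discovery per state, and $k$ may be needed. This does not affect the conditions of HRS for learnability or for polynomial time.

Finally, we never assumed that $\Psi$ is unbounded. Let $q_\infty=\lim_tq(t)$. Theorem 5.4 gives a finite learning time if $\delta>4Nkq_\infty$, and Example 4.1 rules one out if $\delta<1-(1-q_\infty)^{Nk}$. So where HRS show that learning with arbitrary confidence is impossible, the best achievable failure probability is $\Theta(\min\{1,Nkq_\infty\})$.

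## 6 CONCLUSION

We have shown that the cost of discovering actions adds to the cost of learning their effects. We have determined the former up to constants for every sequence $D(1,\cdot)$ when $\epsilon\le H/N$. When the optimal reward is known and $D(1,t)$ does not fall too quickly, that restriction is unnecessary.

Three questions remain open.

1. If $N>H/\epsilon$ and the waits have very heavy tails, we know only that the discovery terms agree within a factor of $O(N)$.
2. We do not know whether the factors of $\ln(1/\epsilon)$ in Theorem 5.4 are needed.
3. For $\epsilon>1/(3N)$, our lower bound uses a hub with exponentially many known actions. These do not contribute to $J$ for a quite knowledgeable DM, but discovery may be cheaper in this range if $|A|$ is small.
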